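# The Cost of Learnable Thresholds in Ordinal Neural Collapse: Sharp Lower Bounds for Arbitrary Feature Extractors

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinal Neural Collapse (ONC) describes the optimal features of a cumulative link model with fixed thresholds. Each class collapses to a point, the points lie in order on a line, and for symmetric links each point approaches the midpoint of its decision interval as regularization vanishes. We ask how far the last property extends to learnable thresholds. With many classes, even its weakest consequence fails: the latent variables cannot all lie inside their own intervals.

For $Q$ balanced classes and any feature extractor, zero training error with maximum-likelihood thresholds requires latent variance at least $(1-o(1))Q/(3c)$, where $c=1/2$ for the logit link and $c=1$ for the probit link. The constant is optimal. For the logit link we find the entire optimal trade-off between latent variance and mean absolute error. At a small constant regularization level, every stationary point then has error linear in $Q$, whereas the Unconstrained Feature Model (UFM) with fixed thresholds makes no error.

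We also solve the UFM with learnable thresholds in the many-class limit. The rescaled thresholds become Gaussian quantiles, and classes start to be lost when $Q$ times the product of the two regularization coefficients reaches $c\sqrt{\pi e/2}$.

## 1 Introduction

The last-layer features of a well-trained classifier often have a simple geometry, called **Neural Collapse (NC)** by Papyan et al. (2020). Three of its four properties describe the features and weights. The fourth says that the network predicts the class with the nearest mean. Much of the theory uses the **Unconstrained Feature Model (UFM)**, in which the features are optimized directly (Mixon et al., 2022; Fang et al., 2021).

Ma, Obuchi and Tanaka (2025) developed this theory for **Ordinal Regression (OR)** with a Cumulative Link Model (CLM), which predicts a label by comparing a scalar latent variable with a list of thresholds. For fixed thresholds they proved **Ordinal Neural Collapse (ONC)**. The features collapse within classes (ONC1), lie on one line (ONC2), and follow the label order (ONC3). For symmetric links, ONC3 includes a midpoint law: each latent variable tends to the center of its interval as the regularization product $\lambda_h\lambda_w$ tends to zero. This law is what connects the geometry to correct prediction.

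Thresholds are usually learned, however. In that case Ma et al. observed departures from the midpoint law and, on an age-estimation task, classes with zero training recall. Their theory leaves open whether a better network or optimizer could always remove such failures.

We show that it cannot. For $Q$ balanced classes, and with $c$ the curvature of the negative log-density of the link at its mode, our results are as follows.

- **Lower bound for every feature extractor.** *Zero training error requires latent variance at least $(1-o(1))Q/(3c)$. At stationary points of the regularized objective, it therefore requires $Q\lambda_h\lambda_w\le 3c+o(1)$. For the logit link we determine the least possible error beyond this boundary, which grows linearly in $Q\lambda_h\lambda_w$.*
- **Matching examples.** *The whole trade-off is attained by global minimizers of linear networks on suitable data.*
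- **Phase transition in the UFM.** *The UFM optimum starts to lose classes at $Q\lambda_h\lambda_w=c\sqrt{\pi e/2}$, although it remains collapsed and ordered. The first classes lost are near the 16th and 84th percentiles of the labels.*

With evenly spaced fixed thresholds, the UFM tolerates a value of $\lambda_h\lambda_w$ independent of $Q$. Learning the thresholds thus reduces the admissible regularization product by a factor of order $Q$.

## 2 Related work

**NC and its extensions.** The closest work is Ma et al. (2025), whose model and decision rule we use. Their phase transition, to the zero solution, is different from ours, which occurs within the nonzero phase. In classification, imbalance can merge minority classes (Fang et al., 2021; Hong and Ling, 2024). The failure studied here needs no imbalance and merges no classes. Jiang et al. (2024) and Alcala et al. (2026) study NC with many classes under the softmax loss, where the limited resource is the feature dimension. Our bounds hold in every dimension.

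**Thresholds in OR.** CLMs were developed by McCullagh (1980). Pratt (1981) and Burridge (1981) proved concavity of their log-likelihood, and Sablica et al. (2026) study existence and uniqueness of its maximizer. Afsharrad et al. (2026) show that unregularized thresholds and scores diverge on correctly ordered data. Yamasaki (2023) observed that the usual labeling rules can be suboptimal for a learned score and proposed refitting the decision thresholds. Yamasaki and Tanaka (2024) relate the performance of threshold methods to the loss and the data distribution. We know of no earlier lower bound on the training error forced by the threshold likelihood equations.

**Latent responses.** Our proofs use the truncated latent response of Albert and Chib (1993), which also underlies the surrogate residuals of Liu and Zhang (2018). We combine it with integration by parts in the style of Stein (1981), and with the standard rescaling argument for homogeneous layers.

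## 3 Formulation

**OR.** The training set is $(x_i,y_i)_{i=1}^N$, with labels in $\{1,\dots,Q\}$. Class $q$ has proportion $\alpha_q>0$. Put $\alpha=\max_q\alpha_q$ and $r_q=\sum_{j\le q}\alpha_j$. The classes are *balanced* if $\alpha=1/Q$.

**CLM.** Thresholds $-\infty=b_0<b_1<\dots<b_Q=\infty$ define intervals $I_q=(b_{q-1},b_q]$ of widths $\Delta_q$. A sample with latent variable $z_i$ receives the label $\hat y_i$ for which $z_i\in I_{\hat y_i}$. For an inverse link $g$, define
$$
P_i=g(b_{y_i}-z_i)-g(b_{y_i-1}-z_i),\qquad
\mathcal L=-\frac1N\sum_i\log P_i,\qquad
\mathrm{MAE}=\frac1N\sum_i|\hat y_i-y_i|.
$$
Let $\sigma^2$ be the empirical variance of the $z_i$. We call $(z,b)$ **fitted** if $\partial\mathcal L/\partial b_q=0$ for $1\le q<Q$. This definition does not restrict how $z$ was produced.

**Link functions.** Throughout, $p=g'$ is an even, positive probability density. Its score $\psi=-p'/p$ is continuously differentiable and satisfies
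$$0<\psi'(u)\le c:=\psi'(0).$$
The logit link has $\psi(u)=\tanh(u/2)$ and $c=1/2$. The probit link has $\psi(u)=u$ and $c=1$. For $u<v$, let
$$
S(u,v)=\frac{p(u)-p(v)}{g(v)-g(u)},\qquad k(\Delta)=S(0,\Delta).
$$
The quantity $S(u,v)$ is the $p$-weighted average of $\psi$ on $(u,v)$, so it increases strictly in each argument. In particular, $k$ increases to $k(\infty)=2p(0)$, and $k(\Delta)\sim c\Delta/2$ as $\Delta\to0$.

**Networks and UFM.** A network computes $h_i=h_\theta(x_i)$ and $z_i=w^\top h_i$. It is trained over $(w,\theta,b)$ with the objective
$$
\mathcal L+\frac{\lambda_w}2\|w\|^2+\frac{\lambda_h}{2N}\sum_i\|h_i\|^2+\frac{\lambda_\theta}2\|\theta\|^2. \tag{1}
$$
These are the penalties of Ma et al. (2025, Appendix D.5). Unless stated otherwise, $\lambda_w,\lambda_h>0$ and $\lambda_\theta\ge0$. We write $\kappa=\sqrt{\lambda_h\lambda_w}$.

For statements about (1), we assume that scaling some block $\theta'$ of $\theta$ by a positive number scales all features by that number. This holds whenever the extractor ends in an affine layer, possibly followed by ReLU and pooling. The UFM is the case $\theta=\theta'=(h_i)_i$ and $\lambda_\theta=0$.

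## 4 Theoretical results

We begin by interpreting the threshold equations. Choose $i$ uniformly and set $(Y,\hat Y,Z)=(y_i,\hat y_i,z_i)$. Given $i$, draw $T$ from the density $p(t-z_i)/P_i$ on $I_{y_i}$. The density of $T$ is
$$
\rho(t)=\frac1N\sum_{i:\,y_i=q}\frac{p(t-z_i)}{P_i},\qquad t\in I_q.
$$
Let $A$ be its distribution function. Then $A(T)$ is uniform on $(0,1)$ and $A(b_q)=r_q$. Consequently,
$$
\mathbb E|A(Z)-A(T)|\le\alpha(\mathrm{MAE}+1). \tag{2}
$$

**Theorem 4.1 (Continuity).** *A configuration is fitted if and only if $\rho$ is continuous. In that case $\rho$ is Lipschitz, and every Borel function $f$ of at most linear growth satisfies*
$$
\mathbb E[f(T)\psi(T-Z)]=-\int f\rho'. \tag{3}
$$
*In particular, with $D=\mathbb E[(T-Z)\psi(T-Z)]>0$,*
$$
\mathbb E\,\psi(T-Z)=0,\qquad
\rho(b_q)=\mathbb E[\psi(T-Z);\,Y>q],\qquad
\mathbb E[Z\psi(T-Z)]=1-D. \tag{4}
$$

*Proof.* Differentiation gives $\partial\mathcal L/\partial b_q=\rho(b_q+)-\rho(b_q-)$, which proves the equivalence. Log-concavity of $p$ and the bound $|\psi(u)|\le c|u|$ imply that $p$ and $p'$ are bounded and decay exponentially. Differentiating $\rho$ inside each interval therefore gives the Lipschitz property and (3). For (4), take $f(t)=1$, $f(t)=\mathbf 1(t>b_q)$ and $f(t)=t$, and integrate by parts. ∎

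This theorem shows where the obstruction comes from. The density $\rho$ must rise from zero to its maximum without jumps. Its net change across an interval comes only from samples that are off center. When the intervals are narrow, correctly classified samples cannot be far enough off center to produce the necessary rise.

The exact trade-off is described by
$$
\begin{aligned}
\Psi(m)&=8\int_0^{1/2}\Big(\sqrt{m+\tfrac12}-\sqrt{m+r}\Big)^2dr\\
&=\frac43\Big(\sqrt{m+\tfrac12}-\sqrt m\Big)^3\Big(\sqrt{m+\tfrac12}+3\sqrt m\Big).
\end{aligned} \tag{5}
$$
This function is continuous and strictly decreasing. It satisfies $\Psi(0)=1/3$ and $\Psi(m)\sim1/(12m)$ as $m\to\infty$.

**Theorem 4.2 (Lower bound).**

*(a) For the logit link, every fitted configuration satisfies*
$$\mathrm{MAE}\ge\frac1{12\alpha(1+\sigma^2)}-1.$$

*(b) Consider fitted configurations with $\alpha\to0$ and $\limsup\mathrm{MAE}\le m<\infty$. Suppose that $\psi$ is bounded, or that $\mathrm{MAE}=0$ throughout. Then*
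$$\liminf c\,\alpha\,\sigma^2\ge\Psi(m).$$

*Proof of (a).* Since $|\psi|\le1$, we have $|\rho'|\le\rho$. Hence
$$
|A(Z)-A(T)|\ge\rho(T)\big(1-e^{-|Z-T|}\big)\ge\rho(T)|\psi(T-Z)|.
$$
Put $M=\max\rho$ and $\eta=\mathbb E|A(Z)-A(T)|$. Applying (3) with $f=-\rho\operatorname{sign}\rho'$ gives
$$M^2\le\int\rho|\rho'|\le\eta.$$
Since $A$ is $M$-Lipschitz and $A(T)$ is uniform,
$$
\eta\sigma^2\ge\operatorname{Var}A(Z)\ge\frac1{12}+2\,\mathbb E\big[(A(T)-\tfrac12)(A(Z)-A(T))\big]\ge\frac1{12}-\eta.
$$
Now apply (2). ∎

*Proof of (b).* Put $m_\pm=\mathbb E(\hat Y-Y)_\pm$, so that $m_++m_-=\mathrm{MAE}$. Let $B=\sup\psi$ and $R=B/c$, both possibly infinite.

**Step 1: a pointwise bound on $\rho$.** Fix $t$, and define $f(u)=\min_{[u,t]}\rho$ for $u\le t$. This function is Lipschitz and is locally constant wherever $f<\rho$. Thus $\rho f'=ff'$ almost everywhere. Integration by parts and (3) give
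$$
\frac{\rho(t)^2}2=\int_{-\infty}^tf\rho'=\mathbb E[f(T)\psi(Z-T);\,T<t]. \tag{6}
$$
Only outcomes with $Z>T$ contribute positively. For these, set $Z'=\min(Z,T+R)$, so that $\psi(Z-T)\le c(Z'-T)$. If $Z'\le t$, then
$$f(T)\psi(Z-T)\le c\int_T^{Z'}\rho\le c\,(A(Z)-A(T)).$$
If $Z'>t$, we use $f(T)\le\rho(t)$. With
$$\omega_+(t)=2\,\mathbb E[\psi(Z-T);\,T<t<Z'],$$
equation (6) yields
$$\rho(t)^2\le2c\,\mathbb E[(A(Z)-A(T))_+;\,T<t]+\rho(t)\omega_+(t).$$

Next,
$$(A(Z)-A(T))_+\le\alpha(\hat Y-Y)_++r_Y-A(T).$$
Given $Y=j$, the variable $r_j-A(T)$ is uniform on $(0,\alpha_j)$. If $t\in I_q$, its total contribution on $\{T<t\}$ is at most $\sum_{j\le q}\alpha_j^2/2\le\alpha(A(t)+\alpha)/2$. Therefore
$$\rho(t)^2\le c\alpha\big(A(t)+\alpha+2m_+\big)+\rho(t)\omega_+(t).$$
The same argument from the right gives this bound with $1-A(t)$, $m_-$ and a mirror-image remainder $\omega_-$. Solving the two quadratic inequalities, we obtain
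$$
\rho(t)\le\sqrt{c\alpha\,G(A(t))}+\omega(t), \tag{7}
$$
where $G(s)=\alpha+\min(s+2m_+,\,1-s+2m_-)$ and $\omega=\omega_++\omega_-$.

**Step 2: the remainder is negligible.** We claim that $\int_J\omega\to0$ for intervals $J$ of length $O(\alpha^{-1/2})$. By symmetry it suffices to treat $\omega_+$.

Suppose $\mathrm{MAE}=0$. Then $T<t<Z$ forces $t\in I_Y$, an event of probability at most $\alpha$. For a correctly classified sample, $\mathbb E[|\psi(T-Z)|\mid i]$ is a weighted average of two values of $k$, so it is at most $2p(0)$. Hence $\omega_+\le4p(0)\alpha$, which suffices.

Suppose instead that $B<\infty$, and let $K=\alpha^{-1/4}$. If $t\in I_q$, $T<t<Z$ and $\hat Y-Y\le K$, then $q-K\le Y\le q$. This has probability at most $(K+1)\alpha$. The event $\hat Y-Y>K$ has probability at most $\mathrm{MAE}/K$, and each of its outcomes contributes on a set of $t$ of length at most $R$. Thus
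$$\int_J\omega_+\le2B\big[(K+1)\alpha|J|+R\,\mathrm{MAE}/K\big]\longrightarrow0.$$

**Step 3: from density to variance.** We may pass to a subsequence on which $c\alpha\sigma^2$ tends to its lower limit, assumed finite, and $m_\pm\to\bar m_\pm$. Then $\bar m_++\bar m_-\le m$.

Let $\zeta$ be the quantile function of $Z$. By (2), $A(Z)$ converges in law to the uniform distribution, so $A(\zeta(r))\to r$ for $0<r<1$. Fix $0<r<r'<1$. The interval $J=[\zeta(r),\zeta(r')]$ has length $O(\alpha^{-1/2})$ by Chebyshev's inequality, and $G\circ A$ is eventually bounded away from zero on it. Divide (7) by $\sqrt{G(A(t))}$ and integrate over $J$. Step 2 gives
$$
\liminf\sqrt{c\alpha}\,\big(\zeta(r')-\zeta(r)\big)\ge\int_r^{r'}\frac{ds}{\sqrt{\min(s+2\bar m_+,\,1-s+2\bar m_-)}}.
$$
Let $W(\bar m_+,\bar m_-)$ be the integral over $r<r'$ of the square of the right side. Since $\sigma^2=\iint_{r<r'}(\zeta(r')-\zeta(r))^2\,dr\,dr'$, Fatou's lemma gives
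$$\liminf c\alpha\sigma^2\ge W(\bar m_+,\bar m_-).$$

The inner integrand is a maximum of two nonnegative convex functions of $(\bar m_+,\bar m_-)$, so $W$ is convex. It is also symmetric and nonincreasing in each argument. Hence $W(\bar m_+,\bar m_-)\ge W(m/2,m/2)$. The last quantity is the variance, for uniform $r$, of
$$\int_{1/2}^r\big(m+\min(s,1-s)\big)^{-1/2}ds,$$
and this variance is (5). ∎

Theorem 4.2 says that accuracy requires a large latent variance. Regularization limits that variance independently of the data and of $Q$.

**Theorem 4.3 (Regularized networks).** *Every stationary point or local minimizer of (1) is fitted and satisfies*
$$
\lambda_w\|w\|^2=\frac{\lambda_h}N\sum_i\|h_i\|^2+\lambda_\theta\|\theta'\|^2=1-D<1. \tag{8}
$$
*Hence $\sigma^2<\kappa^{-2}$. For balanced classes, the following hold at all such points, whatever the architecture and data.*

*(a) For the logit link, $\displaystyle \mathrm{MAE}\ge\frac{Q\kappa^2}{12(1+\kappa^2)}-1$.*

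*(b) If $Q\to\infty$ and $\mathrm{MAE}=0$, then $\limsup Q\kappa^2\le3c$.*

*(c) If $\psi$ is bounded, $Q\to\infty$ and $Q\kappa^2/c\to\tau\in(3,\infty)$, then $\liminf\mathrm{MAE}\ge\Psi^{-1}(1/\tau)$.*

*Proof.* The objective is differentiable in $b$ and along the rescalings of $w$ and $\theta'$, even for ReLU networks. All these derivatives vanish. We have
$$-N\,\partial\mathcal L/\partial z_i=\mathbb E[\psi(T-Z)\mid i].$$
By (4), the derivative of $\mathcal L$ along either rescaling is therefore $-(1-D)$. This proves (8), and Cauchy–Schwarz gives $\sigma^2<\kappa^{-2}$. Parts (a)–(c) follow from Theorem 4.2, applied along subsequences. ∎

Such bounds do not depend on an explicit feature penalty. If the extractor ends in full-batch normalization with gain and shift $\theta'$, then $N^{-1}\sum_i\|h_i\|^2\le\|\theta'\|^2$. In that case (a)–(c) hold with $\kappa^2=\lambda_w\lambda_\theta$ even when $\lambda_h=0$, at any depth and width. For a bias-free ReLU network with $L$ weight layers and common weight decay $\lambda$, rescaling each layer gives $\sigma^2\le\lambda^{-L}N^{-1}\sum_i\|x_i\|^2$, and Theorem 4.2 applies again.

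The next theorem shows that Theorems 4.2(b) and 4.3(b,c) cannot be improved. The construction is in Appendix A.

**Theorem 4.4 (Sharpness).** *Let $m\ge0$, and assume that $\psi$ is bounded if $m>0$. There are fitted configurations with $Q\to\infty$ balanced classes such that*
$$\mathrm{MAE}\to m,\qquad c\sigma^2/Q\to\Psi(m).$$
*For $m=0$ they make no error. For large $Q$, each is realized by a global minimizer of (1) for a linear network on scalar inputs, with $Q\kappa^2/c\to1/\Psi(m)$.*

We now turn to the UFM. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $X$ be a standard normal variable.

**Theorem 4.5 (Gaussian thresholds and phase transition).** *Consider global minimizers of the UFM with learnable thresholds, along a sequence with $\kappa\to0$ and $\alpha/\kappa\to0$. Eventually the latent variables collapse to class values $z_1<\dots<z_Q$.*

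*(a) Put $\gamma_q=\Phi^{-1}(r_q)$. Uniformly over classes with $r_q$ in a compact subset of $(0,1)$,*
$$
\kappa b_q=\gamma_q+o(1),\qquad
\Delta_q\sim\frac{\alpha_q}{\kappa\phi(\gamma_q)},\qquad
\frac{b_{q-1}+b_q}2-z_q=\frac{\kappa\gamma_q}c+o(\kappa+\Delta_q). \tag{9}
$$

*(b) If the classes are balanced and $Q\kappa^2/c\to\tau\in(0,\infty)$, then*
$$
\text{training accuracy}\to\Pr\big(\tau|X|\phi(X)<\tfrac12\big),\qquad
\mathrm{MAE}\to\mathbb E\big\lfloor\tau|X|\phi(X)+\tfrac12\big\rfloor.
$$
*Let $\tau_*=\sqrt{\pi e/2}\approx2.07$. If $\tau<\tau_*$, every sample is eventually classified correctly. If $\tau>\tau_*$, a positive fraction of the classes eventually have zero recall.*

The proof is in Appendix B. The Gaussian limit holds for every admissible link, including the logit link. Since $|x|\phi(x)$ peaks at $x=\pm1$, errors first appear at the label quantiles $\Phi(\pm1)$. For large $\tau$, the limiting MAE is $\tau/(2\pi)+O(1)$, against $(1+o(1))\tau/12$ for the best network and data. Since $\tau_*<3$, a constrained network can fit all labels at a regularization level where the UFM optimum does not.

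Finally, we show that learning the thresholds is the cause of these errors. We use the evenly spaced fixed thresholds, with finite end values, from the experiments of Ma et al.

**Proposition 4.6 (Fixed thresholds).** *Take $Q\ge7$ balanced classes and fix $b_q=(q-Q/2)\Delta$ for $0\le q\le Q$. If $\kappa\le k(\Delta)/2$, every global minimizer of the UFM has $\mathrm{MAE}=0$.*

*Proof.* Write $\|z\|_N^2=N^{-1}\sum_iz_i^2$. By Cauchy–Schwarz and the arithmetic–geometric mean inequality, the least penalty that produces $z$ is $\kappa\|z\|_N$. Thus $z$ minimizes the strictly convex function $\mathcal L+\kappa\|z\|_N$.

For $\mu\ge0$, let $z_q(\mu)$ be the unique root of $S(b_{q-1}-z,b_q-z)=\mu z$. It is continuous in $\mu$ and lies between zero and the midpoint of $I_q$, strictly so if $\mu>0$ and the midpoint is nonzero. For $\mu\le\mu_0:=2k(\Delta)/((Q-1)\Delta)$, we get $|\mu z_q(\mu)|<k(\Delta)$. By monotonicity of $S$, this places $z_q(\mu)$ in the interior of $I_q$.

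The midpoints have norm $\frac\Delta2\sqrt{(Q^2-1)/3}$. Hence
$$\mu_0\|z(\mu_0)\|_N\ge k(\Delta)\,\frac{\sqrt{(Q^2-1)/3}-1}{Q-1}\ge\frac{k(\Delta)}2.$$
Some $\mu\in(0,\mu_0]$ therefore satisfies $\mu\|z(\mu)\|_N=\kappa$. This $z(\mu)$ is stationary, so it is the unique minimizer. ∎

For example, take the logit link, for which $k(\Delta)=\frac12\tanh(\Delta/2)$, and let $\lambda_h\lambda_w=1/20$. Fixed thresholds with spacing $4$ give zero error for every $Q\ge7$. Learnable thresholds give $\mathrm{MAE}\ge Q/252-1$ at every stationary point of (1).

## 5 Discussion

**Perspectives and future directions.** The bounds matter most for finely graded labels, as when a continuous response is modeled with one class per observed value (Liu et al., 2017). They also bear on imbalance. By (9), a class away from the extremes and the median is lost when its proportion falls below $(2+o(1))\lambda_h\lambda_w|\gamma_q|\phi(\gamma_q)/c$. In the UFM the class values remain strictly ordered, so refitting the decision thresholds as in Yamasaki (2023) removes every training error. What fails is the ordinal analogue of the fourth NC property: the learned decision rule disagrees with the nearest class mean.

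**Limitations.** We treat symmetric links, unpenalized thresholds and the interval decision rule, which returns a median of the fitted label distribution. We make no claim about the most-probable-class rule. For $m>0$, Theorem 4.2(b) needs a bounded score; Appendix A gives a probit counterexample. The experiments of Ma et al. use at most twenty classes and weak regularization, so our bounds do not by themselves explain the errors observed there.

**Conclusion.** With learnable thresholds, the midpoint law of ONC cannot hold uniformly in the number of classes. For balanced classes, correct classification ends at $Q\lambda_h\lambda_w\sim c\sqrt{\pi e/2}$ in the UFM. No network trained to a stationary point of (1) can move this boundary past $3c$, and some attain it.

## References

- A. Afsharrad, R. Zhou, L. Viano, S. Lall and M. Ghavamzadeh (2026). Beyond binary preferences: A principled framework for reward modeling with ordinal feedback. arXiv:2603.02232.
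- J. H. Albert and S. Chib (1993). Bayesian analysis of binary and polychotomous response data. *JASA* 88.
- J. Alcala et al. (2026). Neural collapse in the orthoplex regime. arXiv:2603.20587.
- J. Burridge (1981). A note on maximum likelihood estimation for regression models using grouped data. *JRSS B* 43.
- C. Fang, H. He, Q. Long and W. J. Su (2021). Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. *PNAS* 118.
- W. Hong and S. Ling (2024). Neural collapse for unconstrained feature model under cross-entropy loss with imbalanced data. *JMLR* 25.
- J. Jiang et al. (2024). Generalized neural collapse for a large number of classes. *ICML*.
- D. Liu and H. Zhang (2018). Residuals and diagnostics for ordinal regression models: A surrogate approach. *JASA* 113.
- Q. Liu, B. E. Shepherd, C. Li and F. E. Harrell (2017). Modeling continuous response variables using ordinal regression. *Statistics in Medicine* 36.
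- C. Ma, T. Obuchi and T. Tanaka (2025). Neural collapse in cumulative link models for ordinal regression: An analysis with unconstrained feature model. *NeurIPS*. arXiv:2506.05801.
- P. McCullagh (1980). Regression models for ordinal data. *JRSS B* 42.
- D. G. Mixon, H. Parshall and J. Pi (2022). Neural collapse with unconstrained features. *Sampling Theory, Signal Processing, and Data Analysis* 20.
- V. Papyan, X. Y. Han and D. L. Donoho (2020). Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS* 117.
- J. W. Pratt (1981). Concavity of the log likelihood. *JASA* 76.
- L. Sablica, K. Hornik and T. Rusch (2026). The geometry of existence and uniqueness of maximum likelihood estimation in categorical response models. arXiv:2610.08100.
- C. Stein (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9.
- R. Yamasaki (2023). Optimal threshold labeling for ordinal regression methods. *TMLR*.
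- R. Yamasaki and T. Tanaka (2024). Remarks on loss function of threshold method for ordinal regression problem. arXiv:2405.13288.

## Appendix A: Construction attaining the lower bound

In both appendices, a class with a common latent value $z_q$ is described by
$$u_q=b_{q-1}-z_q,\qquad v_q=b_q-z_q,\qquad P_q=g(v_q)-g(u_q).$$
Any list of pairs $u_q<v_q$, finite except for $u_1=-\infty$ and $v_Q=\infty$, determines $(z,b)$ up to translation. For balanced classes, Theorem 4.1 says that the configuration is fitted exactly when $p(v_q)/P_q=p(u_{q+1})/P_{q+1}$ for all $q<Q$. The common value is $a_q=Q\rho(b_q)$.

We now prove Theorem 4.4. Equality in (7) suggests a density shaped like a triangular roof on two steep walls, with all errors made on the walls.

**Construction.** Let $n=\lfloor Q/2\rfloor$, $\delta=Q^{-1/4}$ and $a_0=0$. For $q=1,\dots,n$:

1. Set $v_q=-\delta$ if $a_{q-1}^2<cmQ$ (a *wall* class), and $v_q=0$ otherwise (a *roof* class).
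2. Take $u_1=-\infty$. For $q\ge2$, choose $u_q<v_q$ with $p(u_q)/P_q=a_{q-1}$.
3. Set $a_q=p(v_q)/P_q$.

Step 2 has a unique solution, continuous in $v_q$ and $a_{q-1}$. Indeed, by log-concavity,
$$\frac{g(v)-g(u)}{p(u)}=\int_0^{v-u}\frac{p(u+s)}{p(u)}\,ds$$
decreases strictly from $\infty$ to $0$ as $u$ increases from $-\infty$ to $v$.

Define the last $n$ classes by $(u_{Q+1-q},v_{Q+1-q})=(-v_q,-u_q)$. If $Q$ is odd, give the middle class the pair $(-v,v)$ with $p(v)/(2g(v)-1)=a_n$; its width is at most $1/a_n$. Translate the configuration so that it is symmetric about zero. It is fitted by construction.

**Growth of $a_q$.** Since $p$ increases on $(-\infty,0]$ and $a_q-a_{q-1}=S(-v_q,-u_q)$, we have, for $q\le n$,
$$
\frac1{a_q}\le\Delta_q\le\frac1{a_{q-1}},\qquad k(1/a_q)\le a_q-a_{q-1}\le C. \tag{10}
$$
Here $C=\sup\psi$ if $m>0$, and $C=2p(0)$ if $m=0$.

On the wall, each increment is at least $\psi(\delta)$. For large $Q$, the wall therefore consists of the first $\ell=O(Q^{3/4})$ classes, and $a_\ell=\sqrt{cmQ}+O(1)$. If $m=0$, then $\ell=0$.

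By (10), $a_q\ge q\,k(1/a_q)$. Since $a_q\ge a_1\ge2p(0)$, it follows that $a_q^2\ge c_1q$ for some $c_1>0$ independent of $Q$. Moreover,
$$a_q^2-a_{q-1}^2\ge(2a_q-C)\,k(1/a_q)=c-o(1)$$
as $q\to\infty$, uniformly in $Q$. Summing from $\ell+1$ gives
$$\liminf a_{\lceil sQ\rceil}^2/Q\ge c(m+s),\qquad 0<s<\tfrac12.$$

**Variance.** For $q\le n$, (10) gives $|z_q|\le\delta+\sum_{j=q}^n1/a_j=O(\sqrt Q)$. The bound $a_j^2\ge c_1j$ allows us to apply the reverse Fatou lemma:
$$\limsup\sqrt{c/Q}\,|z_{\lceil rQ\rceil}|\le\int_r^{1/2}\frac{ds}{\sqrt{m+s}},\qquad 0<r<\tfrac12.$$
A second application, with symmetry and (5), gives $\limsup c\sigma^2/Q\le\Psi(m)$.

We will also need $D\to0$. The conditional mean of $(T-Z)\psi(T-Z)$ in a class $q\le n$ is at most the $p$-weighted average of $u\psi(u)$ on $(-\infty,-1)$, which is finite. It is also at most $c(\delta+\Delta_q)^2$. The latter bound covers the middle class too, and it tends to zero as $q,Q\to\infty$. Averaging over classes gives $D\to0$.

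**Error.** The roof classes currently sit on endpoints of their intervals. Repeat the construction with the same wall, replacing $v_q=0$ on the left roof by a small positive number. By continuity, for each $Q$ this number can be chosen so small that $u_q<0$ on the roof and that $\sigma^2$ and $D$ change by at most $1/Q$. Every class outside the two walls is then classified correctly. In particular, $\mathrm{MAE}=0$ if $m=0$.

If $m>0$, then $|\rho'|\le C\rho$. A wall class $q$ and its mirror image each have absolute error at most
$$1+Q\big(A(b_q+\delta)-A(b_q)\big)\le1+e^{C\delta}\delta a_q.$$
Furthermore,
$$
\sum_{q\le\ell}\delta a_q\le\frac\delta{\psi(\delta)}\sum_{q\le\ell}a_q(a_q-a_{q-1})\le\frac\delta{\psi(\delta)}\cdot\frac{a_\ell^2+Ca_\ell}2=\Big(\frac m2+o(1)\Big)Q.
$$
Hence $\limsup\mathrm{MAE}\le m$. Theorem 4.2(b) and strict monotonicity of $\Psi$ now force $c\sigma^2/Q\to\Psi(m)$ and $\mathrm{MAE}\to m$.

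**Realization by a network.** Take inputs $x_i=z_{y_i}$, features $h_\theta(x)=\theta x$ and $\lambda_\theta=0$. Choose $\lambda_h,\lambda_w$ with $\kappa=(1-D)/\sigma$, which is positive for large $Q$. Minimizing (1) at fixed $\nu=w\theta$ leaves
$$\mathcal L(\nu x,b)+\kappa\sigma|\nu|.$$
For log-concave $p$, the function $-\log(g(v)-g(u))$ is jointly convex on $u<v$ (Pratt, 1981; Burridge, 1981). The reduced objective is therefore convex in $(\nu,b)$. At $\nu=1$ and the constructed thresholds, its $b$-gradient vanishes. Its $\nu$-derivative is $-(1-D)+\kappa\sigma=0$ by (4). This point is a global minimizer, and $Q\kappa^2/c\to1/\Psi(m)$. ∎

**A counterexample for unbounded scores.** For the probit link, take $v_1=-Q^{3/4}$, so that $a_1\ge Q^{3/4}$. Let class $Q$ mirror class $1$. Give every other class the pair $(-v,v)$ with $p(v)/(2g(v)-1)=a_1$. This configuration is fitted, its finite widths are at most $Q^{-3/4}$, and only two classes are misclassified. Thus $\mathrm{MAE}\le2$ while $\sigma^2=O(\sqrt Q)$.

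## Appendix B: Derivation of the many-class UFM limit

We prove Theorem 4.5. A statement holds *in the bulk* if it holds uniformly over classes with $r_q$ in any fixed compact subset of $(0,1)$.

**Step 1: stationarity.** On a sublevel set of (1), the penalties bound $w$ and the features. Each $P_i$ is bounded below, which keeps the finite thresholds bounded and separated. A global minimizer therefore exists, and it is stationary. Put $s_i=\mathbb E[\psi(T-Z)\mid i]$.

Suppose $w=0$. Then the features vanish, $g(b_q)=r_q$ and $\rho=p$. By (4) and $\alpha\to0$,
$$\|s\|_N\ge\max_qp(b_q)\to p(0).$$
Moving to $z=\eta s$ with the least penalty changes the objective by $\eta\|s\|_N(\kappa-\|s\|_N)+o(\eta)$. Since $\kappa\to0$, this is eventually negative for small $\eta>0$. Hence eventually $w\ne0$.

Stationarity in $h_i$ gives $\lambda_hh_i=s_iw$. With $\mu=\lambda_h/\|w\|^2$, each latent value in class $q$ thus solves
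$$S(b_{q-1}-z,b_q-z)=\mu z.$$
This is the first equation of state of Ma et al. Its left side decreases in $z$ and increases strictly in $q$. We recover their collapse and ordering, $z_1<\dots<z_Q$.

By (4), $\mathbb EZ=0$. Put $\beta=\lambda_w\|w\|^2$. Equations (4) and (8) give $\beta=\mu\sigma^2<1$, and $\mu\beta=\kappa^2$ by definition. Hence $\mu\sigma=\kappa$. For $\xi_q=z_q/\sigma$, we obtain
$$
s_q=\kappa\xi_q,\qquad \kappa z_q=\beta\xi_q,\qquad
\rho(b_q)=\frac{\alpha_qp(v_q)}{P_q}=\kappa\sum_{j>q}\alpha_j\xi_j. \tag{11}
$$

**Step 2: compactness.** Define $\xi(r)=\xi_q$ on $(r_{q-1},r_q]$. This function is nondecreasing, with $\int\xi=0$ and $\int\xi^2=1$, so it is bounded in the bulk.

By Helly's theorem, every subsequence has a further subsequence on which $\xi\to\bar\xi$ pointwise on $(0,1)$ and $\beta\to\bar\beta\in[0,1]$. The $L^2$ bound gives convergence in $L^1$, and $\int\bar\xi^2\le1$. Put $F(r)=\int_r^1\bar\xi$. It is concave and vanishes at both endpoints. By (11),
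$$\rho(b_q)/\kappa-F(r_q)\to0\quad\text{uniformly in }q.$$

Let $d_q$ be the distance from $z_q$ to $I_q$. Since $\psi(d_q)\le|s_q|=\kappa|\xi_q|$, we have $d_q\to0$ in the bulk. For bulk classes $q<q'$, it follows that
$$
\kappa\sum_{q<j<q'}\Delta_j-o(1)\le\beta(\xi_{q'}-\xi_q)\le\kappa\sum_{q\le j\le q'}\Delta_j+o(1). \tag{12}
$$

We next exclude $F\equiv0$. If $\Delta_q\le1$ and $d_q\le1$, then (11) gives $\rho(b_q)\ge\alpha_qp(2)/(p(0)\Delta_q)$. In the bulk, therefore,
$$\frac{\kappa\Delta_q}{\alpha_q}\ge\min\Big\{\frac\kappa\alpha,\ \frac{p(2)\,\kappa}{p(0)\,\rho(b_q)}\Big\}.$$
If $F\equiv0$, the right side diverges, contradicting the left inequality in (12). By concavity, $F>0$ on $(0,1)$.

**Step 3: identification of the limit.** In the bulk, $P_q\le p(0)\alpha/\rho(b_q)\to0$. Together with $d_q\to0$, this forces $u_q,v_q\to0$. Thus $P_q\sim p(0)\Delta_q$, and (11) gives $\kappa\Delta_q\sim\alpha_q/F(r_q)$. Passing to the limit in (12),
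$$\bar\beta\,\big(\bar\xi(r')-\bar\xi(r)\big)=\int_r^{r'}\frac{ds}{F(s)}.$$
It follows that $\bar\beta>0$, $\bar\beta\bar\xi'=1/F$ and $F'=-\bar\xi$. Hence $\log F+\bar\beta\bar\xi^2/2$ is constant.

Since $F$ vanishes at both endpoints, $\bar\xi$ maps $(0,1)$ onto $\mathbb R$. The relation $dr=\bar\beta F\,d\bar\xi$ then identifies $\bar\xi$ as the quantile function of $\mathcal N(0,1/\bar\beta)$. Its variance is at most one, and $\bar\beta\le1$. Therefore
$$\bar\beta=1,\qquad\bar\xi=\Phi^{-1},\qquad F=\phi\circ\Phi^{-1}.$$
The limit is the same for all subsequences, so the whole sequence converges. Convergence is locally uniform by monotonicity. It also holds in $L^2$, because $\xi$ and its pointwise limit both have norm one.

The first two formulas in (9) follow. For the third, expand $\psi$ at zero:
$$\kappa\xi_q=S(u_q,v_q)=c\,\frac{u_q+v_q}2+o(|u_q|+|v_q|).$$
Since $|u_q|+|v_q|\le|u_q+v_q|+\Delta_q$, solving for $(u_q+v_q)/2$ proves (a).

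**Step 4: no errors occur in the tails.** Assume the hypotheses of (b), and suppose $z_q\le b_{q-1}$. Then $u_q\ge0$, so $s_q\ge k(\Delta_q)>0$. Also,
$$\sum_{j\ge q}s_j=Q\rho(b_{q-1})=\frac{p(u_q)}{P_q}\ge\frac1{\Delta_q}.$$
The $s_j$ increase with $j$. Hence
$$
Q\kappa^2\int_{r_{q-1}}^1\xi^2=\sum_{j\ge q}s_j^2\ge\max\Big\{k(\Delta_q)^2,\frac{k(\Delta_q)}{\Delta_q}\Big\}\ge c_0,
$$
where $c_0>0$ depends only on the link. This includes the case $\Delta_q=\infty$.

Since $Q\kappa^2$ is bounded and $\xi$ converges in $L^2$, such $r_{q-1}$ stay away from one. They also stay away from zero, since $\xi_q>0$. The case $z_q>b_q$ is symmetric. All misclassified classes therefore eventually have $r_q$ in one fixed compact subset of $(0,1)$.

**Step 5: counting errors.** By (9), in the bulk,
$$\frac{(b_{q-1}+b_q)/2-z_q}{\Delta_q}=\tau\gamma_q\phi(\gamma_q)+o(1),$$
and $\Delta_{q+j}/\Delta_q\to1$ for every fixed $j$. With Step 4, this shows that the absolute errors are uniformly bounded. For all but finitely many $r\in(0,1)$, the absolute error of class $\lceil rQ\rceil$ tends to $\lfloor\tau|x|\phi(x)+\frac12\rfloor$, where $x=\Phi^{-1}(r)$. Dominated convergence gives both limits in (b).

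Finally, $\max_x|x|\phi(x)=(2\pi e)^{-1/2}$. If $\tau<\tau_*$, the relative displacements are eventually smaller than $1/2$ in absolute value on the compact set of Step 4, so no error remains. If $\tau>\tau_*$, they exceed $1/2$ in absolute value on neighborhoods of $r=\Phi(\pm1)$. Each class there has collapsed to a point outside its interval and has zero recall. ∎
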